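# Consistent parameter observers for neuronal circuits under measurement noise, and limits on their rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online parameter estimation for a class of nonlinear systems that contains conductance-based neuronal circuits. All voltages are measured in white Gaussian noise of known but arbitrary intensity. The unknown parameters enter linearly, the internal dynamics are known and contracting, the trajectory is bounded, and the input is open-loop. We first construct an observer whose parameter estimate converges almost surely under persistent excitation, without assuming that the circuit is stable, periodic or mixing. Its error at time $T$ is $O(T^{-c/\log\log T})$ for analytic systems, and $O(\log\log T/\log T)$ for Lipschitz systems that are polynomial in the internal states. We then show that the second rate is minimax optimal over its class, and that persistent excitation guarantees no universal power of $T$ even for analytic systems. A worst-case error of order $1/\log T$ already occurs in six-neuron circuits with one unknown conductance and monotone, non-logistic activation functions of bounded slope.

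## I. Introduction

Voltage imaging gives access to the membrane potentials of many neurons at once, at the price of substantial measurement noise [2]. Using such recordings for model-based control requires online estimates of the maximal conductances of a Hodgkin–Huxley model [3].

Burghi and Sepulchre [1] solved this problem for exact measurements. Their observer injects the measured voltage into a copy of the contracting gating dynamics, and converges exponentially under persistent excitation. For noisy measurements they describe a dilemma [1, Sec. IV-B]. Injecting the noisy voltage (equation error) biases the estimates, while injecting the predicted voltage (output error) can destroy convergence, because an excitable circuit is not contracting. Their compromise keeps the error small when the noise is small. This leaves two questions: can the bias be removed under the same assumptions, and how fast can the parameters then be learned?

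Earlier results do not settle either question. The consistency theorem of [4] concerns noise in the input current. For the FitzHugh–Nagumo model, [5] bounds the asymptotic error by a multiple of the noise amplitude. Output-error least squares is consistent for families of zero entropy and can be inconsistent otherwise [6]. Consistency of maximum likelihood is known under ergodicity and mixing hypotheses [7]. Denoising the trajectory first is impossible in general [8]. Nonlinear errors-in-variables regression has consistent estimators for independent or mixing designs [9]–[11]. Here, however, the regressor depends on the whole past of a continuous-time signal that need have no statistical regularity.

We answer both questions for open-loop inputs and white Gaussian noise of known intensity. Our first contribution is an observer that is strongly consistent at every noise level, under the boundedness, contraction and excitation assumptions used in [1] for exact measurements (Theorem 1). It applies to every conductance-based network with known kinetics and measured voltages, chaotic or not.

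Our second contribution shows that its slow rates cannot be avoided in general. One might expect persistent excitation to give the parametric rate $T^{-1/2}$. Instead, the worst-case error is logarithmic already among small neuronal circuits with Lipschitz kinetics (Theorem 2). Over Lipschitz systems that are polynomial in the internal states, it is exactly of order $\log\log T/\log T$ (Theorem 3).

Several tools are borrowed. Cancelling Gaussian noise with simulated imaginary noise is due to Stefanski and Novick [12], [13]. Polynomial approximation and moment matching come from the estimation of nonsmooth functionals [14], [15], where the rate $\log\log T/\log T$ also occurs. In that setting the hidden means are free, whereas here one finite-dimensional initial state must generate the whole hidden signal. The new steps are polynomial approximations of the internal dynamics whose degree does not depend on the number of samples, and deterministic systems that hide a persistently excited parameter.

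Section II defines the system class. Section III presents the observer, and Section IV the lower bounds. Proofs are collected in the Appendix.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\succeq B$ when $A-B$ is positive semidefinite. The filter $g/(s+g)$, started from rest, is denoted $H_g$; it does not increase the supremum norm. We fix $\gamma>0$ and put $H=H_\gamma$.

The positive constants $C,c$ may change from line to line. They depend only on the dimensions, on $\gamma$ and $\sigma$, and on the bounds in Assumptions 1–3.

## II. System class

### A. Problem statement

We consider the model of [1, Sec. III] with a noisy output:

$$\dot v=\Phi(v,w,u)\theta+a(v,w,u),\qquad \dot w=A(v)w+b(v),\tag{1}$$

$$dy=v\,dt+\sigma\,dB.\tag{2}$$

Here $B$ is a standard Brownian motion in $\mathbb R^{n_v}$ and $\sigma>0$ is known. The functions $\Phi,a,A,b$ and the input $u$ are known. The constant vector $\theta$ and the initial state are unknown.

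**Assumption 1.** The input is a deterministic measurable function with values in a compact set $U$. The parameter lies in a known compact set $\Theta$. All components of $v(t)$, of $w(t)$ and of the points of $\Theta$ are bounded by a known $K\ge1$.

**Assumption 2.** There is $\lambda>0$ such that $A(v)+A(v)^{\mathsf T}\preceq-\lambda I$ for all $v$.

The constant contraction metric allowed in [1] is reduced to the identity by a linear change of $w$. Let $Q=[-K-1,K+1]^{n_v}$, and let $W\subset\mathbb R^{n_w}$ be the centered cube of half-width $\max\{K,2\sup_Q\|b\|/\lambda\}$.

**Assumption 3.** The functions $\Phi,a,A,b$ are Borel and satisfy one of the following, uniformly in $u\in U$.

- **(L)** They are bounded and Lipschitz on $Q\times W$.
- **(P)** Condition (L) holds, and $\Phi,a$ are polynomials of bounded degree in $w$, with bounded Lipschitz coefficients.
- **(A)** They have bounded holomorphic extensions to a fixed complex neighborhood of $Q\times W$.

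Continuously differentiable functions, as assumed in [1], satisfy (L). The last assumption is the excitation condition of [1], imposed on the noise-free regressor.

**Assumption 4.** There are $\delta>0$ and a known integer $T_0\ge1$ such that $\Psi=H\Phi(v,w,u)$ satisfies

$$\int_t^{t+T_0}\Psi^{\mathsf T}\Psi\,d\tau\succeq\delta I\qquad\text{for all }t\ge0.$$

### B. Conductance-based models

In a conductance-based network, each voltage obeys Kirchhoff's law with an applied current, a leak current, ionic currents $\mu m^ph^q(v_i-\nu)$ and synaptic currents $\mu s(v_i-\nu)$. Intrinsic and synaptic gates evolve according to

$$\tau(v_i)\dot m=\varsigma(v_i)-m,\qquad \dot s=k_1\varsigma(v_j)(1-s)-k_2s.\tag{3}$$

Here $v_j$ is the presynaptic voltage and $k_1,k_2>0$. Each gate has its own monotone activation function $\varsigma:\mathbb R\to(0,1)$, and each $\tau$ is bounded above and away from zero.

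Let $w$ collect the gates and $\theta$ the unknown maximal conductances. The network then has the form (1), has bounded trajectories, and satisfies Assumption 2 [1, Sec. II]. If the kinetic functions $\varsigma,\tau$ are Lipschitz, it satisfies (P). With the logistic and bell-shaped functions of [1], it also satisfies (A).

## III. Estimation under measurement noise

The observer estimates the normal equations that least squares would form from the exact voltage. It does not reconstruct the voltage or the gates.

### A. Least squares on a window

Fix an integer $D\ge2$ and a time window of length $\ell=D+T_0$. For a measurable path $x$ on the window with values in $Q$, let $w[x]$ solve $\dot w=A(x)w+b(x)$ from zero. By Assumption 2, $w[x]$ stays in $W$. With all filters started at the beginning of the window, define

$$\Psi[x]=H\Phi(x,w[x],u),\qquad Y[x]=\gamma(x-Hx)-Ha(x,w[x],u),$$

$$G(x)=\frac1{T_0}\int\Psi[x]^{\mathsf T}\big(\Psi[x],\,Y[x]\big)\,dt.\tag{4}$$

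The integral runs over the last $T_0$ time units of the window.

**Lemma 1.** *Under Assumptions 1–4, $G$ is bounded by $C$ and is $C$-Lipschitz in the supremum norm. Moreover, there is a matrix $R\succeq(\delta/T_0)I$ such that $\|G(v)-(R,R\theta)\|\le Ce^{-cD}$.*

*Proof.* See Appendix A. ∎

### B. Polynomial approximation and imaginary noise

We encode $v$ on the window by finitely many linear features $\xi_i(v)\in[-1,1]$. Each feature has an integer weight $\omega_i\ge1$.

Under (L) or (P), the features are the componentwise averages of $v/K$ over cells of length $1/D$, all of weight one. We write $x(\xi)$ for the piecewise constant path with values $K\xi_i$.

Under (A), fix $h\in(0,1]$ such that $1/h$ is an integer and $2h\sup\|\dot v\|\le1$; Assumptions 1 and 3 provide a uniform choice. Let $\bar v_j$ be the piecewise constant average of $v$ over cells of length $h2^{-j}$. The features are:

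- the values of $\xi^{(0)}=\bar v_0/K$, with weight one;
- the values of $\xi^{(j)}=2^j(\bar v_j-\bar v_{j-1})$, with weight $j$, for $1\le j\le D$.

In this case we put $x(\xi)=K\xi^{(0)}+\sum_{j=1}^D2^{-j}\xi^{(j)}$.

In both cases there are $N\le C\ell2^D$ features, and $x(\xi)$ takes values in $Q$ for every $\xi\in[-1,1]^N$. Also

$$\sup_t\|x(\xi(v))-v\|\le Ce(D),\tag{5}$$

where $e(D)$ equals $(\log D)/D$ under (L), $1/D$ under (P), and $e^{-cD}$ under (A). The *degree* of a monomial $\prod\xi_i^{k_i}$ will mean $\sum\omega_ik_i$.

**Lemma 2.** *Under Assumptions 1–3, one can construct from the model and the input a real polynomial $P$ of degree at most $D$ such that*

$$\|P(\xi)-G(x(\xi))\|\le Ce(D)\qquad\text{for all }\xi\in[-1,1]^N.$$

*Proof.* See Appendix B. ∎

The essential point is that $C$ does not depend on $N$. This is where contraction of the internal dynamics is used.

Now simulate a Brownian motion $B'$ independent of $B$. Let $\tilde\xi\in\mathbb C^N$ be the features computed with $v\,dt$ replaced by

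$$dy+\mathrm i\sigma\,dB'.\tag{6}$$

**Lemma 3.** *For $D\ge C$, the polynomial of Lemma 2 satisfies*

$$\mathbb E\,P(\tilde\xi)=P(\xi(v)),\qquad \mathbb E\|P(\tilde\xi)\|^2\le\ell D^{4D}.$$

*Proof.* See Appendix C. ∎

### C. The observer

For a horizon $T$, take $D=\lfloor\log T/(16\log\log T)\rfloor$ and cut the record into $\lfloor T/\ell\rfloor$ consecutive windows. Let $(\hat R,\hat S)$ be the running mean of $\operatorname{Re}P(\tilde\xi)$ over the windows, and choose measurably

$$\hat\theta_T\in\arg\min_{\vartheta\in\Theta}\|\hat R\vartheta-\hat S\|.\tag{7}$$

This problem is convex when $\Theta$ is convex, and it requires no initial guess. To run indefinitely, apply the procedure on each interval $[2^n,2^{n+1}]$ for large $n$, and let $\hat\theta(t)$ be the latest completed estimate.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\sigma>0$ be arbitrary, and define*

$$\rho(T)=\begin{cases}(\log\log T)^2/\log T&\text{under (L)},\\ \log\log T/\log T&\text{under (P)},\\ T^{-c/\log\log T}&\text{under (A)}.\end{cases}$$

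*If $T\ge C$ and $T_0\le\log T$, then with probability at least $1-T^{-1/2}$,*

$$\|\hat\theta_T-\theta\|\le C\,\frac{T_0}{\delta}\,\rho(T).$$

*Furthermore, $\|\hat\theta(t)-\theta\|=O(\rho(t))$ almost surely as $t\to\infty$.*

*Proof.* See Appendix D. ∎

In particular, the maximal conductances of every persistently excited network with the known kinetics of [1] are recovered at the rate $T^{-c/\log\log T}$.

**Remark 1 (uncertain kinetics).** Suppose that $A,b$ depend in a Lipschitz way on a finite-dimensional parameter $\eta$ in a compact set, and that Assumptions 2–3 hold uniformly in $\eta$. Consider the noise-free cost $T_0^{-1}\int\|Y[v]-\Psi[v]\vartheta\|^2dt$, averaged over windows. Lemmas 2 and 3 apply to it unchanged.

A $\rho(T)$-net of pairs $(\vartheta,\eta)$ has $T^{o(1)}$ points. A union bound in Appendix D therefore recovers the cost within $C\rho(T)$ on the whole net. The minimizer over the net is consistent for $(\theta,\eta)$ whenever the noise-free cost stays bounded away from zero outside each neighborhood of the true pair. This search is no longer convex.

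## IV. Limits of estimation

In this section an estimator is any possibly randomized function of $y|_{[0,T]}$, and it may use full knowledge of the model and input. As usual for minimax bounds, the system may depend on $T$. Its dimensions and the bounds in Assumptions 1–3 do not.

### A. A neuronal circuit

**Theorem 2.** *Fix $\sigma,\gamma>0$. For all large $T$ there is a six-neuron conductance-based circuit with gates (3) and periodic inputs, with the following properties.*

1. *Its activation functions are smooth and monotone, with slopes bounded independently of $T$.*
2. *Its only unknown parameter is a leak conductance $\theta$ shared by two neurons.*
3. *For every estimator, there are a value of $\theta$ and an initial state at which Assumptions 1–4 and (P) hold, with constants independent of $T$, and*

$$\mathbb P\big(|\hat\theta-\theta|\ge c/\log T\big)\ge1/3.$$

*Proof.* See Appendix E. ∎

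The mechanism is the sensitivity that obstructs output-error methods in [1]. One neuron repeatedly amplifies unobservably small details of its state into voltage plateaus. A fine feature of the plateau heights, hidden by the noise, shifts a synaptic conductance just enough to offset a change in $\theta$. For circuits with Lipschitz kinetics, Theorem 1 is therefore optimal up to a factor $\log\log T$.

### B. The full system class

**Theorem 3.** *Fix $\sigma,\gamma>0$. For all large $T$, and in each case below, there is a smooth system (1) with $n_v=9$, $n_w=0$, $n_\theta=1$ and a periodic input. It satisfies Assumptions 1–4 on a compact convex invariant set, with $\delta=(1-e^{-\gamma})^2$. Every estimator has $\mathbb P(|\hat\theta-\theta|\ge\varepsilon)\ge1/3$ for some $\theta$ and some initial state in that set, where:*

*(a) (P) holds, $\Phi$ is constant, $T_0=4$, and $\varepsilon\ge c\log\log T/\log T$;*

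*(b) (A) holds, $T_0$ is any prescribed even integer with $C\le T_0\le\sqrt{\log T}$, and $\varepsilon\ge T^{-C/\log T_0}$.*

*Proof.* See Appendix F. ∎

By part (a) and Theorem 1, the minimax error over the class (P) with these fixed bounds is exactly of order $\log\log T/\log T$.

Part (b) shows that, for each $r>0$, the rate $T^{-r}$ is unattainable over analytic systems with a suitable fixed excitation window. For $T_0$ of order $\sqrt{\log T}$, it matches Theorem 1 up to the constant in the exponent.

## V. Concluding remarks

Under the assumptions of Section II, the bias caused by measurement noise can always be removed, but persistent excitation does not guarantee the parametric rate.

The results are asymptotic, and the constants have not been optimized. They do not cover process noise or feedback from $y$ to $u$. The circuits of Theorem 2 do not have logistic kinetics, and the systems of Theorem 3 are not neuronal. The exact rate for logistic circuits remains open, as does the exact rate under (A) with fixed $T_0$.

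## Appendix

### A. Proof of Lemma 1

The difference $w[x]-w[x']$ solves a contracting linear equation whose forcing is at most $C\sup\|x-x'\|$. All signals in (4) are bounded, so $G$ is bounded and Lipschitz.

Let $t_0$ be the start of the window. Contraction gives $\|w[v]-w\|\le Ce^{-\lambda(t-t_0)/2}$, and hence $\|\Psi[v]-\Psi\|\le Ce^{-c(t-t_0)}$. Integration by parts gives

$$H\dot v=\gamma(v-Hv)-\gamma e^{-\gamma(t-t_0)}v(t_0).$$

Filtering (1) then yields $\|Y[v]-\Psi[v]\theta\|\le Ce^{-c(t-t_0)}$. Since $t-t_0\ge D$ in (4), we may take $R=T_0^{-1}\int\Psi^{\mathsf T}\Psi\,dt$. ∎

### B. Proof of Lemma 2

Regard each signal as a map from $[-1,1]^N$ to bounded functions on the window. For such a map $X$, let $E_k(X)$ be its uniform distance from polynomials in $\xi$ of degree at most $k$ with time-dependent coefficients.

Among bounded maps, the property that $E_k(X)\le Ce(k)$ for all $k\ge2$ is preserved by sums, products, filtering and time averaging, with new constants. It therefore suffices to prove it for $x$, $\Phi(x,w[x],u)$ and $a(x,w[x],u)$. For $x$ it is immediate: under (A), truncate its defining sum at $j=k$.

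Put $F=I+A/g$ and $f=b/g$. Assumption 2 gives $\|F\|^2\le1-\lambda/g+\|A\|^2/g^2$. Thus, for a large fixed $g$, we have $\|F\|\le q$ on $Q$ with $q\in[1/2,1)$. Since $w[x]=H_g(F(x)w[x]+f(x))$,

$$w[x]=\sum_{n\ge0}\big(H_gF(x)\big)^nH_gf(x).\tag{8}$$

*Case (P).* Tensor products of Jackson operators [17] approximate a Lipschitz function on a box by polynomials of degree at most $m$, with error $C/(m+1)$. These operators are positive and preserve constants, so they preserve norm bounds.

In term $n<k$ of (8), replace $F$ and $f$ by their approximants of degree $\lfloor k/(n+1)\rfloor$. Discard the remaining terms. The result has degree at most $k$, and

$$E_k(w[x])\le C\sum_{n<k}\frac{(n+1)^2q^n}{k}+Cq^k\le\frac Ck.\tag{9}$$

Applying Jackson's theorem to the coefficients of $\Phi$ and $a$ completes this case.

*Case (L).* The bound (9) still holds. Let $\phi$ be an entry of $\Phi$ or $a$, extended by reflection to a periodic Lipschitz function of $w$. For $0\le j\le J=\lceil\log_2k\rceil$, take real approximants $w_j$ of $w[x]$ with degree at most $2^j$ and error $C2^{-j}$. Put $w_{-1}=0$.

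Replace $w[x]$ by $w_J$ and apply Jackson's theorem. This gives

$$\phi(x,w[x],u)=\sum_\nu p_\nu(x,u)\prod_{j=0}^Je^{\mathrm i\nu\cdot(w_j-w_{j-1})}+O(1/k).$$

The sum has $O(k^{n_w})$ terms, $\|\nu\|\le Ck$, and the $p_\nu$ are bounded polynomials in $x$ of degree at most $k$.

The $j$th exponent is imaginary and has modulus at most $Ck2^{-j}$. A Taylor polynomial of order $C(k2^{-j}+\log k)$ therefore approximates that factor within $k^{-n_w-2}$. After these substitutions the total error is $O(1/k)$, and the degree is at most

$$k+C\sum_{j\le J}2^j(k2^{-j}+\log k)\le Ck\log k.$$

Taking real parts and choosing $k$ of order $D/\log D$ proves the claim.

*Case (A).* Call a bounded map $X$ *geometric* if $E_k(X)\le Ce^{-ck}$. We use two observations.

First, let $X$ be geometric and let $\eta>0$. Take successive differences of its approximants of degrees $m,2m,\dots$, with $m$ large. This produces a series $X(z)=\sum_lz^lX_l$ such that

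$$\deg X_l\le m(l+1),\qquad X(1)=X,\qquad\|X(z)-X\|\le\eta\quad\text{for }|z|\le2.$$

Second, suppose that a series $\sum_lz^lY_l$ is uniformly bounded on a disk of radius greater than one, and that $\deg Y_l\le C(l+1)$. Then its value at $z=1$ is geometric, by Cauchy's estimates.

Now let $\phi$ be bounded and holomorphic near a real box containing the values of $X$. Grouping its Chebyshev expansion by degree gives $\phi=\sum_l\phi_l$, where $\deg\phi_l\le m'(l+1)$ and $|\phi_l|\le C4^{-l}$ on a smaller complex neighborhood. For small $\eta$, the series $\sum_lz^l\phi_l(X(z))$ is bounded on $|z|\le2$. Its coefficient of $z^n$ has degree at most $m(n+m'(n+1))$. Hence $\phi(X)$ is geometric.

In particular, $F(x)$ and $f(x)$ are geometric. Let $F_z,f_z$ be their series, chosen with $q+\eta<1$. Then

$$\sum_nz^n(H_gF_z)^nH_gf_z$$

is bounded on a disk of radius greater than one, and its coefficient of $z^l$ has degree at most $m(l+1)$. By (8), $w[x]$ is geometric. One more composition handles $\Phi$ and $a$. None of the constants depends on the window or on $N$. ∎

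### C. Proof of Lemma 3

The law of $B+\mathrm iB'$ is invariant under multiplication by unit complex numbers. Hence every nonconstant monomial in $\tilde\xi-\xi(v)$ has mean zero. This proves the first identity.

For the second, let $p$ be an entry of $P$. Lemmas 1 and 2 give $|p|\le C$ on the cube. We claim that

$$|p(z)|\le C\max_i(1+2|z_i|)^{D/\omega_i}\qquad\text{for all }z\in\mathbb C^N.\tag{10}$$

Write $z_i=\cos(\varphi_i+\mathrm i\alpha_i)$ with $\varphi_i,\alpha_i$ real, so that $e^{|\alpha_i|}\le1+2|z_i|$. Let $\alpha=\max_i|\alpha_i|/\omega_i$, which we may assume positive. The function

$$t\mapsto p\big((\cos(\varphi_i+t\alpha_i/\alpha))_i\big)$$

is entire of exponential type at most $D$ and is bounded by $C$ on $\mathbb R$. By the Phragmén–Lindelöf principle, its modulus at $t=\mathrm i\alpha$ is at most $Ce^{D\alpha}$. This proves (10).

The real and imaginary noise in feature $i$ have standard deviation at most $\sigma\sqrt D$ under (L) or (P), and at most $\sigma h^{-1/2}2^{3\omega_i/2}$ under (A). Thus

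$$1+2|\tilde\xi_i|\le\big(CD(1+\|Z_i\|)\big)^{\omega_i},$$

where $Z_i$ is standard Gaussian in $\mathbb R^2$. Bound the maximum in (10) by a sum and use $\mathbb E\|Z_i\|^{2D}=2^DD!$. For $D\ge C$ this gives

$$\mathbb E\|P(\tilde\xi)\|^2\le N(CD)^{3D}\le\ell D^{4D}.\qquad∎$$

### D. Proof of Theorem 1

Let $\bar R\succeq(\delta/T_0)I$ be the mean over windows of the matrices in Lemma 1. By (5) and Lemmas 1–3,

$$\|\mathbb E(\hat R,\hat S)-(\bar R,\bar R\theta)\|\le Ce(D)\le C\rho(T).$$

Distinct windows use independent noise, and $D^{4D}\le T^{1/4}$. The total variance of $(\hat R,\hat S)$ is therefore at most $CT^{-3/4}\log^2T$. By Chebyshev's inequality, its deviation from its mean exceeds $T^{-1/10}$ with probability at most

$$CT^{-11/20}\log^2T\le T^{-1/2}.$$

Outside this event, both $\|\hat R-\bar R\|$ and $\|\hat R\theta-\hat S\|$ are at most $C\rho(T)$. Using (7) and the boundedness of $\Theta$,

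$$\frac\delta{T_0}\|\hat\theta_T-\theta\|\le\|\hat R(\hat\theta_T-\theta)\|+C\rho(T)\le2\|\hat R\theta-\hat S\|+C\rho(T)\le C\rho(T).$$

The same bound holds on every interval of length $T$. The Borel–Cantelli lemma along $T=2^n$ gives the almost sure statement. ∎

### E. Proof of Theorem 2

Both lower bounds use the following testing principle. Suppose that two parameter values at distance $2\varepsilon$, each with a distribution of initial states, give laws of $y$ at total variation distance at most $1/3$. Then every estimator errs by at least $\varepsilon$ with probability at least $1/3$, for one of the values and some initial state.

Put $\eta=1/T$ and $L=\log T$. We build a module of three neurons: a plateau neuron, a clock and a readout. All capacitances equal one, and all leak and synaptic reversal potentials are zero.

*1) The plateau neuron and the clock.* Let $x$ be the plateau voltage, and let $\phi:\mathbb R\to(-\nu,\nu)$ be monotone. Take two single-gate currents of unit maximal conductance, with activation functions $\frac12\pm\frac{\phi}{2\nu}$, reversal potentials $\pm\nu$, and the same constant $\tau$. If the two gates initially sum to one, they always do. Their joint contribution to $\dot x$ is then $r-x$, where $\tau\dot r=\phi(x)-r$.

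Let $f(x)=\chi(x)\sin(x/\eta)$. Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to zero for $x\le1/4$ and to one for $x\ge1/2$. Take $\nu=50$ and three such pairs, specified on $|x|\le4$ by

$$(\phi,\tau)=(12x,\,1),\qquad(x+\eta^2f(x),\,1/\beta),\qquad(-x,\,1/\beta).$$

The absolute constant $\beta\le1/4$ is fixed below. For large $T$, these functions extend smoothly and monotonically with uniformly bounded slopes.

Add a unit leak and a synaptic conductance $g(t)-4$. Writing $12w$ for the first variable $r$ and $s$ for the sum of the other two, we obtain

$$\dot x=12w-gx+s,\qquad\dot w=x-w,\qquad\dot s=\beta(\eta^2f(x)-s).\tag{11}$$

We analyze (11) for all real $x$. The trajectories finally selected satisfy $|x|\le4$.

Let $\kappa(t)$ be periodic with three phases:

- a *hold* of length $100L$, where $\kappa=0$;
- a *contraction* of length $12L$, where $\kappa=-1/2$;
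- an *amplification* of length $L_a$, where $\kappa=1/2$.

Within one time unit of the ends of the last two phases, taper $\kappa$ smoothly to zero with a fixed profile satisfying $|\dot\kappa|\le2$. Set

$$g=\frac{12-\dot\kappa}{1+\kappa}-\kappa\in[6,29].$$

A passive clock neuron realizes this conductance through a synapse of maximal conductance $50$. Indeed, insert the gate $(g-4)/50$ in (3) and solve for $\varsigma(v_j)$. If $k_2$ and then $k_1$ are large, the result stays in a compact subset of $(0,1)$. With a logistic $\varsigma$, the required clock voltage and input are bounded.

With $d=x-(1+\kappa)w$, system (11) gives

$$\dot w=\kappa w+d,\qquad\dot d=-(g+1+\kappa)d+s.\tag{12}$$

We start at the beginning of a hold with $s=d=0$. Then $|s|,|d|\le\eta^2$ at all later times.

*2) The plateau heights can be prescribed.* Let a hold end at time $0$ with $w(0)=X\in[3/4,3]$. During that hold $x=X+O(\eta^2L)$, so

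$$s(0)=\eta^2\big(\sin(X/\eta)+o(1)\big).$$

By (12), there is an absolute $t_1$ such that $x\le1/4$ from time $t_1$ until the contraction ends. Choose $\beta\le1/(10t_1)$. Then $s(t_1)=\eta^2(\sin(X/\eta)+e_1)$, with $|e_1|\le1/4$ for large $T$.

Let $t_*$ be the end of the next amplification, and temporarily delete $f$ after $t_1$. The system is then linear, so

$$w(t_*)=\Gamma s(t_1)+\Gamma_ww(t_1)+\Gamma_dd(t_1).$$

The response of $d$ to $s=e^{-\beta(t-t_1)}$ is nonnegative, and it is of exact order $e^{-\beta t}$ for $t\ge t_1+1$. Integrating it in (12) shows that $\Gamma$ is of exact order $e^{L_a/2-12\beta L}$. By continuity we can choose

$$L_a=(4+24\beta)L+O(1)\le11L$$

so that $\Gamma=8\eta^{-2}$. The other two coefficients are $O(e^{(L_a-12L)/2})=O(\eta)$.

Thus $|w(t_*)|\le11$. Integrating (12) backward shows that $x\le1/4$ on $[t_1,t_*-t_2]$, for an absolute $t_2$. Restoring $f$ has no effect on that interval. Afterward it changes $w$ by only $O(\eta^2L)$ up to the end of the next hold. The value $X'$ of $w$ at that time therefore satisfies

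$$|X'-8\sin(X/\eta)|\le3.\tag{13}$$

Take any finite sequence $Z_n\in[1,2]$, and put $J_n=[Z_n-\pi\eta,Z_n+\pi\eta]$. The value $X_n$ at the end of hold $n$ depends continuously on the initial value of $w$. Some interval of initial values is mapped onto $J_1$ by $X_1$. If $X_n$ maps an interval onto $J_n$, then by (13) its image under $X_{n+1}$ contains $[-5,5]$. So $X_{n+1}$ maps a subinterval onto $J_{n+1}$.

By induction, some initial state gives $X_n\in J_n$ for every $n$. Let cycle $n$ consist of hold $n$, the preceding amplification and the following contraction. Integrating (12) away from the hold gives, on that cycle,

$$x(t)=Z_n\psi(t)+O(\eta),$$

for a known profile $0\le\psi\le3/2$.

*3) The readout.* The third neuron obeys

$$\dot v_0=-(\theta+s_0)v_0+u_0,\qquad\dot s_0=\varsigma_0(x)(1-s_0)-s_0,$$

and starts with $v_0=0$. For a large even integer $M$, choose a smooth increasing $\varsigma_0$ of bounded slope such that

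$$\frac{\varsigma_0(x)}{1+\varsigma_0(x)}=\frac x{10}+\frac{\cos(\pi Mx)}{40M}\qquad\text{on }[1/2,3].$$

Let $u_0=1$ during each hold except its first $L$ and last $2L$ time units, and let $u_0=0$ otherwise.

For $p=\pm1$, put $\theta=1-p/(40M)$. Draw $Z_n=1+j_n/M$ independently, where $j_n$ is binomial$(M,1/2)$ conditioned on $(-1)^{j_n}=p$. After the first $L$ time units of hold $n$,

$$\theta+s_0=1+Z_n/10+O(\eta)$$

until the hold ends, for either value of $p$. Outside these periods $v_0=O(\eta)$. Hence, on cycle $n$, $v_0$ is within $O(\eta)$ of the solution from rest of

$$\dot v_0=-(1+Z_n/10)v_0+u_0.$$

Use two independent modules with the same $\theta$ and $p$, half a period apart, and start them more than a period before time zero. Since $u_0=1$ for more than two thirds of each period, every unit interval lies in an active phase of one module. The nonzero entries of $\Phi$ are minus the two readout voltages, and these voltages are nonnegative. Thus $\|\Psi(t)\|\ge c$ for $t\ge1$, and Assumption 4 holds with $T_0=2$. The remaining assumptions hold with absolute bounds.

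*4) The two laws are close.* Dropping the $O(\eta)$ terms changes each law of $y$ by $O(\eta\sqrt T)=o(1)$ in total variation. The cycles are then independent. Apart from the known clock voltage, the mean signal on a cycle is $\sigma m(Z_n)$, with the same function $m$ for both values of $p$. This function extends holomorphically to $|Z-3/2|\le1$, where $\|m(Z)\|_{L^2}^2\le CL$.

Let $\varpi$ be the difference of the two laws of $Z_n$. It annihilates polynomials of degree less than $M$, because $\sum_j(-1)^j\binom Mjj^l=0$ for $l<M$. Relative to pure noise, the squared $L^2$ distance between the two densities on a cycle is

$$\iint e^{\langle m(Z),m(Z')\rangle}\,d\varpi(Z)\,d\varpi(Z')\le8\cdot2^{-M}e^{CL}.$$

The inequality follows by Taylor expansion in $Z$ about $3/2$.

Take $M$ to be a sufficiently large multiple of $L$, rounded to an even integer. Each of the at most $T$ cycles then contributes at most $T^{-2}$ in total variation. The testing principle applies with $\varepsilon=1/(40M)$. ∎

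### F. Proof of Theorem 3

*1) A hidden invariant.* Fix an integer $M\ge8$ and $p=\pm1$. Consider unit complex numbers satisfying

$$z_{n+1}=p\,z_n^M\bar z_{n-1},\tag{14}$$

with the first two independent and uniform. Suppose that we observe $N$ consecutive terms through $Y_n=\alpha_nz_n+e_n$. Here the $e_n$ are independent standard Gaussians in $\mathbb R^2$, and $\alpha_n^2\le\alpha^2\le M$.

Let $\mathbb P_p$ be the law of the observations, and let $\mathbb P_*$ be their law when all $z_n$ are independent and uniform. We claim that

$$\chi^2(\mathbb P_p\,\|\,\mathbb P_*)\le\Big(\frac{1+\tau}{1-\tau}\Big)^N-1,\qquad\tau=e^{9M/2}\Big(\frac{\alpha^2}M\Big)^{M-2},\tag{15}$$

provided that $\tau<1$.

Put $L_n(z)=\exp(\alpha_n\langle Y_n,z\rangle-\alpha_n^2/2)$. Its mean $\bar L_n$ over the circle is at least $e^{-\alpha^2/2}$. Expand $L_n(z)/\bar L_n=\sum_kc_{n,k}z^k$, where $c_{n,0}=1$. Under $\mathbb P_*$, the coefficient sequences are independent across $n$. By rotation invariance, the coefficients are orthogonal across $k$.

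Under pure noise, $\mathbb E\,L_n(z)L_n(z')=e^{\alpha_n^2\langle z,z'\rangle}$. Taking Fourier coefficients gives

$$\mathbb E_*|c_{n,k}|^2\le e^{\alpha^2/2}\sum_{j\ge|k|}\frac{\alpha^{2j}}{j!}\le e^{3M/2}\Big(\frac{\alpha^2}M\Big)^{|k|}.$$

The sequence (14) is uniform on a coset of the subgroup defined by the relations $z_{n-1}\bar z_n^Mz_{n+1}=1$. Hence $\mathbb E\prod z_n^{k_n}$ vanishes unless

$$k_n=m_{n-1}-Mm_n+m_{n+1}$$

for an integer sequence $m$ supported on the interior indices. Such a $k$ has at most $3\|m\|_1$ nonzero entries and satisfies $\|k\|_1\ge(M-2)\|m\|_1$.

The density $d\mathbb P_p/d\mathbb P_*$ is the average of $\prod_nL_n(z_n)/\bar L_n$ over (14). Orthogonality now gives $\chi^2\le\sum_{m\ne0}\tau^{\|m\|_1}$, which proves (15).

*2) The system.* In case (a), let $h(z)=\chi(|z|)(z/|z|)^M$, where $\chi$ is a fixed smooth bump vanishing near zero with $\chi(1)=1$, and let $\varepsilon=c/M$. In case (b), let $h(z)=z^M$ and $\varepsilon=8^{-2M-4}$. Define

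$$\Pi(z,z',z'')=z\,\overline{h(z')}\,z'',\qquad f(z,z',z'')=\Pi(z,z',z'')\,h(z'')\,\overline{z'}.$$

Along (14) we have

$$\Pi(z_{n-1},z_n,z_{n+1})=p,\quad f(z_{n-1},z_n,z_{n+1})=z_{n+2},\quad f(z_{n+1},z_n,z_{n-1})=z_{n-2}.$$

The state consists of $v_0\in\mathbb R$ and four registers $\zeta_j\in\mathbb C$, indexed modulo four:

$$\dot\zeta_j=(u_{1j}-|\zeta_j|^2)\zeta_j+\varepsilon u_{2j}f(\zeta_{j+1},\zeta_{j+2},\zeta_{j+3})-\varepsilon u_{3j}f(\zeta_{j+3},\zeta_{j+2},\zeta_{j+1}),$$

$$\dot v_0=-v_0+u_0\theta-\varepsilon\sum_ju_{4j}\operatorname{Re}\Pi(\zeta_{j-1},\zeta_j,\zeta_{j+1}).$$

Here $\Theta=[-1,1]$, $u_{1j}\in[-2,3]$, and the other inputs lie in $[0,1]$.

In case (a), the vector field and its gradient are bounded on $[-3,3]^9$, uniformly in $M$. In case (b), $f$ has degree $2M+3$, so the vector field is uniformly bounded on the complex polydisk of radius four in the nine real coordinates. In both cases, taking $c$ small, we have $\varepsilon|f|\le1/2$ and $\varepsilon|\Pi|\le1/4$ when all $|\zeta_j|\le2$. The set $\{|v_0|\le2,\ |\zeta_j|\le2\}$ is therefore invariant.

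*3) The input.* Put $\Delta=T_0/2$, and call the intervals $[m\Delta,m\Delta+2]$ *pulses*. Let $u_0$ be their indicator, and let

$$g(t)=\exp(-\operatorname{dist}(t,\text{pulses})).$$

Every interval of length $T_0$ contains a pulse, so Assumption 4 holds with the stated $\delta$. In case (a), $u_0\equiv1$.

Let $S$ be the least multiple of $\Delta$ exceeding $2+\log(1/\varepsilon)$. Step $n$ occupies $[2Sn,2S(n+1)]$. At its start, the registers hold $\varepsilon z_{n-2},z_{n-1},z_n,z_{n+1}$. We use the erase-by-recomputation device of reversible computing [16]:

1. During the first time unit, use $u_3$ to erase $\varepsilon z_{n-2}$.
2. During the second time unit, use $u_2$ to write $\varepsilon z_{n+2}$ in its place.
3. During the rest of the first half-step, multiply that register by $1/\varepsilon$ at a constant exponential rate.
4. During the second half-step, multiply register $n-1$ by $\varepsilon$ in the same way.

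In addition, scale all registers by the common factor $g(t)$, which equals one during operations 1 and 2.

The moduli $|\zeta_j(t)|\le1$ are known in advance, and the scaling rates lie in $[-2,2]$. All scalings are therefore realized by setting $u_{1j}$ equal to the required rate plus the known value of $|\zeta_j(t)|^2$. During pulses, let $u_4$ select the triple centered at $n$ in the first half-step and at $n+1$ in the second. Between pulses, set $u_4=0$.

This input is periodic and depends on neither $p$ nor $(z_n)$. If $\theta=p\varepsilon$ and $v_0(0)=0$, then $v_0\equiv0$.

*4) Conclusion.* The register trajectory has the form $\sum_nz_n\phi_n(t)$, with known real profiles $\phi_n$. The profiles are orthogonal, because those in the same register have disjoint supports. Each lasts four steps and is bounded by $g$. Projections of $dy$ on them are sufficient statistics of the form in part 1, with $N\le T$ and

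$$\alpha^2\le C\big(1+\Delta^{-1}\log(1/\varepsilon)\big).$$

In case (a), take $M=\lceil5\log T/\log\log T\rceil$. Then $\alpha^2\le C\log M$, so $\tau\le M^{-M/2}\le T^{-2}$ for large $T$.

In case (b), take $M=\lceil4\log T/\log\Delta\rceil$, which exceeds $\Delta$ for large $T$. Then $\alpha^2\le CM/\Delta$. For $\Delta\ge C$, this gives $\tau\le\Delta^{-M/2}\le T^{-2}$.

In both cases (15) tends to zero, so $\mathbb P_1$ and $\mathbb P_{-1}$ merge in total variation. The testing principle applies to $\theta=\pm\varepsilon$, and the two choices of $M$ give the stated bounds on $\varepsilon$. ∎
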